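\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\pagestyle{headings}

\title{Short Proofs of Risk Bounds for Classification based on Estimated Label Class Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
One way to build a classifier is to fit a distribution to each label class
and then act as though the fitted distributions were correct. Palmer and
Goldberg bounded the resulting increase in risk in terms of the $L_1$ errors
of the estimates, for any number of classes and any cost matrix. We prove
their theorem, with the same constant, by one chain of two inequalities and
no auxiliary lemma. A chain of the same form gives their bound on
log-likelihood risk in terms of KL-divergence. The ingredients are classical,
and the simplification lies in the steps removed. We also show that one
example attains both bounds for any number of classes, and we derive the PAC
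consequences with sample sizes independent of the class priors.
\end{abstract}

{\bf keywords.} plug-in classifier, excess risk, change of measure

\section{Introduction}

Suppose that each of $k$ label classes has been handed to an unsupervised
learner, which returns an estimate of the distribution of that class. The
estimates and the class priors together form a model of the labeled data, and
one may classify new points by the rule that is optimal for the model. Palmer
and Goldberg~\cite{PG} determined how much can be lost in this way. By their
main theorem, if every class has prior-weighted $L_1$ error at most
$\epsilon$, then the risk exceeds the optimum by at most $k\epsilon$ times the
largest cost. Their second theorem is the analogue for KL-divergence and
negative log-likelihood.

Bounds of the first kind have a long history, see Van Ryzin~\cite{VR} and
Devroye and Gy\"orfi~\cite{DG}. In~\cite{PG} the two-class case is attributed
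to Exercise~2.10 of~\cite{DGL}. Ney~\cite{Ney} treats many classes with 0/1
costs; see also~\cite[Eq.~(10)]{Yang}. Xu~\cite{Xu} studies decisions made
under a mismatched distribution for general losses, and Kara and
Y\"uksel~\cite{KY} study the corresponding question in stochastic control.

Apart from the proof in~\cite{PG}, the simplest route to the main theorem that
we know of is the standard one. Writing $R$ for true risk and $R'$ for risk
under the model, it goes from $R(f')$ to $R'(f')$ to $R'(f^*)$ to $R(f^*)$,
where $f'$ is optimal for the model and $f^*$ is optimal for the truth. This
requires a lemma comparing $R$ with $R'$, applied twice. The crude form of the
lemma loses a factor of two. To recover it one centers the costs, as in the
proof of~\cite[Theorem~1]{Xu}, or splits the estimation error by sign.

Here we change measure only once, applying the change to the {\em difference}
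between the costs of $f'$ and $f^*$ on a labeled example. That difference
already lies in an interval symmetric about zero, so the crude estimate gives
the sharp constant. The lemma, its second application and the centering all
drop out. We should be plain about the limits of this simplification. The
cancellation it relies on is the one that Palmer and Goldberg carry out point
by point, and our proof is a condensed form of theirs. We have not found a
simpler proof resting on a different principle, and the condensed form may
well be folklore.

The KL bound is usually obtained from the chain rule and the non-negativity
of the divergence between marginals, as in~\cite{PG}
and~\cite[Eq.~(25)]{Yang}. We merge those steps into one use of
$\log t\le t-1$, which gives the two theorems proofs of the same shape. The
resulting inequality is the form of Young's inequality behind the
Donsker--Varadhan formula. The accompanying fact, that exponentiated log-loss
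differences have mean at most one under a correct model, is also standard;
see~\cite[Example~2.2]{vE}. Our proofs do not depend on any of the results
cited.

\subsection{Notation and Terminology}

Labeled examples are pairs $(x,i)\in X\times\{1,\ldots,k\}$. As in~\cite{PG},
the domain $X$ is discrete.\footnote{For densities with respect to a common
measure, read sums over $x$ as integrals and take classifiers to be
measurable. The proofs are the same.} Class $i$ has known prior $g_i>0$, true
distribution $D_i$ and estimated distribution $D'_i$. The two measures of
error are
\[
L_1(D_i,D'_i)=\sum_x|D_i(x)-D'_i(x)|,\qquad
I(D_i\|D'_i)=\sum_x D_i(x)\log\frac{D_i(x)}{D'_i(x)}.
\]
Logarithms are natural (another base rescales divergence and log-likelihood
risk equally), and terms of weight zero are omitted. Put
\[
P(x,i)=g_iD_i(x),\qquad P'(x,i)=g_iD'_i(x),
\]
with marginals $P_X(x)=\sum_iP(x,i)$ and $P'_X(x)=\sum_iP'(x,i)$. A sum with
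no subscript runs over labeled examples $(x,i)$. Thus
\begin{equation}\label{joint}
\sum|P-P'|=\sum_i g_iL_1(D_i,D'_i),\qquad
\sum P\log\frac{P}{P'}=\sum_i g_iI(D_i\|D'_i).
\end{equation}

\subsection{Learning Framework}

The following version of the model of Kearns et al.~\cite{Kearns} is needed
only in Section~\ref{pac}.

\begin{definition}
A class $\cal D$ of distributions is efficiently learnable under $L_1$
distance (or KL-divergence) if some algorithm has the following property.
Given $\alpha,\beta\in(0,1)$ and $m(\alpha,\beta)$ independent draws from any
member of $\cal D$, it returns a distribution whose error is at most $\alpha$
with probability at least $1-\beta$. Its sample size and running time are
polynomial in $1/\alpha$, $1/\beta$ and any size parameter of $\cal D$.
\end{definition}

\section{Results}

Section~\ref{upper} contains the complete proofs of the two theorems.
Section~\ref{lower} shows that their constants cannot be reduced, and
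Section~\ref{pac} applies them to PAC learning.

\subsection{Bounds on Increase in Risk}\label{upper}

Let $c_{ij}\ge0$ be the cost of giving label $j$ to an example of class $i$,
and let $c=\max_{ij}c_{ij}$. A classifier $f:X\to\{1,\ldots,k\}$ has risk
$R(f)=\sum P(x,i)\,c_{if(x)}$. The Bayes classifiers for the true and the
estimated distributions are given by
\[
f^*(x)\in\arg\min_j\sum_iP(x,i)\,c_{ij},\qquad
f'(x)\in\arg\min_j\sum_iP'(x,i)\,c_{ij},
\]
with ties broken arbitrarily.

The argument can be put in two sentences. Under the model, $f'$ does at least
as well as $f^*$. The truth is reached from the model by adding and removing
at most $k\epsilon$ of mass in total, and each unit of mass shifts the
difference between the two risks by at most $c$.

\begin{theorem}[Palmer and Goldberg]\label{l1}
If $L_1(D_i,D'_i)\le\epsilon/g_i$ for every label $i$, then
$R(f')\le R(f^*)+ck\epsilon$.
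\end{theorem}

\begin{proof}
Let $\Delta(x,i)=c_{if'(x)}-c_{if^*(x)}$. Then $|\Delta|\le c$, and
$\sum_iP'(x,i)\Delta(x,i)\le0$ at every $x$ by the choice of $f'$. Hence,
by~(\ref{joint}),
\begin{equation}\label{chain1}
R(f')-R(f^*)=\sum P\Delta\;\le\;\sum P'\Delta+c\sum|P-P'|\;\le\;0+ck\epsilon.
\end{equation}
\qed
\end{proof}

The proof in~\cite{PG} also yields the finer bound
$\epsilon\sum_i\max_jc_{ij}$ on the increase in risk. So does this one: the
terms of~(\ref{chain1}) with label $i$ satisfy
$|\Delta|\le r_i=\max_jc_{ij}-\min_jc_{ij}$, which gives
\[
R(f')-R(f^*)\le\sum_i r_i\,g_i\,L_1(D_i,D'_i)\le\epsilon\sum_ir_i.
\]

For the second theorem, a rule $f$ assigns to each $x$ a probability vector
$(f_1(x),\ldots,f_k(x))$, and its risk is
\begin{equation}\label{logrisk}
R(f)=\sum P(x,i)\log\frac1{f_i(x)}.
\end{equation}
Now $f^*_i(x)=P(x,i)/P_X(x)$ and $f'_i(x)=P'(x,i)/P'_X(x)$, with any
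probability vector allowed where the denominator vanishes. The risk $R(f^*)$
is finite, because $t\log(1/t)\le1$ on $(0,1]$.

\begin{theorem}[Palmer and Goldberg]\label{kl}
Let risk be measured by~(\ref{logrisk}). If $I(D_i\|D'_i)\le\epsilon/g_i$ for
every label $i$, then $R(f')\le R(f^*)+k\epsilon$.
\end{theorem}

\begin{proof}
Restrict all sums to examples with $P>0$. These have $P'>0$, since the
divergences are finite. Let $\Delta(x,i)=\log(f^*_i(x)/f'_i(x))$. Then
$P'e^\Delta=P'_X(x)f^*_i(x)$, whose sum is at most $1=\sum P$. Apply
$\log t\le t-1$ at $t=P'e^\Delta/P$, multiply by $P$ and sum.
By~(\ref{joint}),
\begin{equation}\label{chain2}
R(f')-R(f^*)=\sum P\Delta\;\le\;\sum(P'e^\Delta-P)+\sum P\log\frac P{P'}
\;\le\;0+k\epsilon.
\end{equation}
\qed
\end{proof}

\subsection{Lower Bounds}\label{lower}

The examples in~\cite{PG} have two classes. Arranging their construction
around a cycle gives equality in both theorems for every $k\ge2$.

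\begin{example}
Identify both the domain and the labels with the integers modulo $k$. Let
$g_i=1/k$, fix $0<\eta<1$, and put
\[
D_i(i)=\frac{1+\eta}2,\qquad D_i(i+1)=\frac{1-\eta}2,\qquad
D'_i(i)=D'_i(i+1)=\frac12.
\]
Each $L_1$ error is $\eta$, so Theorem~\ref{l1} applies with
$\epsilon=\eta/k$. Under 0/1 costs $f^*(x)=x$, and we may take $f'(x)=x-1$.
Their risks are $(1-\eta)/2$ and $(1+\eta)/2$, which differ by exactly
$k\epsilon$. (Moving an arbitrarily small mass of $D'_i$ from $i$ to $i+1$
forces this choice of $f'$, so no tie-breaking rule improves the constant.)

For log-likelihood risk, let $H$ be the entropy of the vector
$(\frac{1+\eta}2,\frac{1-\eta}2)$. Each divergence is $\log2-H$, so
Theorem~\ref{kl} applies with $\epsilon=(\log2-H)/k$. The risks are $R(f^*)=H$
and $R(f')=\log2$, which again differ by exactly $k\epsilon$.
\end{example}

\subsection{Learning near-optimal classifiers from PAC estimates}\label{pac}

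The two corollaries below are those of~\cite{PG}. The proofs there add up the
sample sizes required for the separate classes, without bounding the wait for
examples of a rare class. We can leave rare classes out of the model,
because~(\ref{chain1}) and~(\ref{chain2}) do not need its total mass to be one.

Fix $\alpha,\delta\in(0,1)$ and $0<\theta\le1/k$. Call label $i$ {\em common}
if $g_i\ge\theta$ and {\em rare} otherwise; at least one label is common. Let
$m=m(\alpha,\delta/(2k))$ and draw $N=\lceil2km/(\theta\delta)\rceil$ labeled
examples. For each common label $i$, obtain $D'_i$ by running the learner on
the first $m$ examples of that label, and declare failure if there are too
few. Set $P'(x,i)=g_iD'_i(x)$ for common $i$ and $P'(x,i)=0$ for rare $i$.

With probability at least $1-\delta$, this gives every common label an
estimate with error at most $\alpha$. To see why, extend the sample to an
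infinite sequence. The first $m$ examples of label $i$ are independent draws
from $D_i$, so the chance that some run on these examples is inaccurate is at
most $\delta/2$. For a common label their expected waiting time is
$m/g_i\le m/\theta$. The expected wait for all common labels is therefore at
most $km/\theta$, and by Markov's inequality the wait exceeds $N$ with
probability at most $\delta/2$.

\begin{corollary}
Suppose the $D_i$ belong to a class that is efficiently learnable under $L_1$
distance, and let $\epsilon,\delta\in(0,1)$. Then with probability at least
$1-\delta$ one can find a classifier of risk at most $R(f^*)+\epsilon$, in
time polynomial in $k$, $c/\epsilon$ and $1/\delta$.
\end{corollary}

\begin{proof}
We may assume $\epsilon<c$, as otherwise any classifier will do. Take
$\alpha=\epsilon/(2c)$ and $\theta=\alpha/k$. When the procedure succeeds,
$\sum|P-P'|\le\alpha+k\theta=\epsilon/c$. Now apply~(\ref{chain1}) to the
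classifier $f'$ defined by $P'$. \qed
\end{proof}

\begin{corollary}
Suppose the $D_i$ belong to a class that is efficiently learnable under
KL-divergence, and let $\epsilon,\delta\in(0,1)$. Then with probability at
least $1-\delta$ one can find a rule of log-likelihood risk at most
$R(f^*)+\epsilon$, in time polynomial in $k$, $1/\epsilon$ and $1/\delta$.
\end{corollary}

\begin{proof}
Take $\alpha=\epsilon/2$ and $\theta=(\epsilon/(4k))^2$, and suppose the
procedure succeeds. Let $G$ be the total prior of the rare labels. Define $f'$
from $P'$, choosing it to be supported on the common labels where $P'_X$
vanishes. Output the rule $h$ with $h_i(x)=(1-G)f'_i(x)$ for common $i$ and
$h_i(x)=g_i$ for rare $i$.

On the common labels $P$ and $P'$ both have mass $1-G$. The proof
of~(\ref{chain2}), summed over these labels only, therefore shows that they
contribute at most $R(f^*)+\alpha$ to the risk of $f'$. Passing to $h$ adds
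$(1-G)\log\frac1{1-G}\le G$ to this contribution, while a rare label $i$
contributes $g_i\log(1/g_i)$ to the risk of $h$. Since
$\log(1/t)\le2(t^{-1/2}-1)$,
\[
R(h)-R(f^*)\le\alpha+\sum_{i\ {\rm rare}}g_i\Bigl(1+\log\frac1{g_i}\Bigr)
\le\alpha+2k\sqrt\theta=\epsilon.
\]
\qed
\end{proof}

\section{Conclusion}

Each of the two risk bounds of~\cite{PG} is a single change of measure,
applied to the difference between two losses. In the proof of the main
theorem, the bound on the costs, the optimality of $f'$ for the model and the
accuracy of the estimates are each used once. The optimality of $f^*$ is never
used.

Palmer and Goldberg ask which weaker notions of approximation still lead to
good classifiers. The chain~(\ref{chain1}) uses the $L_1$ distance only to
bound $\sum(P-P')\Delta$ for one function $\Delta$. So if $f'$ and $f^*$ are
known to lie in a restricted family, the model need only predict the expected
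cost differences within that family. It would be interesting to know for which
classes of probabilistic automata this is computationally easier than learning
under $L_1$ distance.

\begin{thebibliography}{10}

\bibitem{DG} L.~Devroye and L.~Gy\"orfi.
{\em Nonparametric Density Estimation: The $L_1$ View}. Wiley, 1985.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi.
{\em A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{vE} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid and
R.~C. Williamson. Fast rates in statistical and online learning.
arXiv:1507.02592.

\bibitem{KY} A.~D. Kara and S.~Y\"uksel.
Robustness to incorrect priors in partially observed stochastic control.
arXiv:1803.05103.

\bibitem{Kearns} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~E. Schapire
and L.~Sellie. On the learnability of discrete distributions.
In {\em Proc.\ 26th STOC}, 273--282, 1994.

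\bibitem{Ney} H.~Ney.
On the relationship between classification error bounds and training criteria
in statistical pattern recognition. In {\em Proc.\ IbPRIA}, 636--645, 2003.

\bibitem{PG} N.~Palmer and P.~W. Goldberg.
PAC classification based on PAC estimates of label class distributions.
arXiv:cs/0607047, 2006.

\bibitem{VR} J.~Van Ryzin.
Bayes risk consistency of classification procedures using density estimation.
{\em Sankhy\=a Ser.~A} 28, 261--270, 1966.

\bibitem{Xu} A.~Xu.
Continuity of generalized entropy and statistical learning. arXiv:2012.15829.

\bibitem{Yang} Z.~Yang, V.~Eminyan, R.~Schl\"uter and H.~Ney.
Refined statistical bounds for classification error mismatches with
constrained Bayes error. arXiv:2409.01309.

\end{thebibliography}

\end{document}
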